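# Learning Dynamic LLMs from User Choices: Tight Regret with Informed Myopic Users

Claude

*Autonomous unpublished manuscript*

## Abstract

Platforms that host large language models (LLMs) can improve each model with the traffic it receives. Recent work regulates myopic users on such a platform by budget-balanced payments. With $K$ models and $T$ users, its regret is $\widetilde O(\sqrt{KT})$ plus growth-dependent terms. Those users know only what the platform publishes. We determine the minimax regret when users instead know the current quality of every model, so that their choices carry information.

Fix a library of exponential, polynomial or hyperbolic saturation curves, a positive fee cap and a positive Gaussian noise level. Let $\alpha$ be the slowest decay exponent in the library. For all $K\ge2$ and every known horizon $T\ge K$, the minimax regret is, up to constant factors,

$$K\ \ (\alpha>1),\qquad K\log\Big(2+\frac{\log T}{K}+\log\log_KT\Big)\ \ (\alpha=1),\qquad K(\log_KT)^{1-\alpha}\ \ (\alpha<1).$$

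The upper bound is attained by an ex-post budget-balanced mechanism that never reads a reward. The lower bound holds even with reward feedback and unlimited payments. A platform that selects models directly and learns only from rewards has regret $\Omega(\sqrt{KT})$, so leaving the choice to informed myopic users can reduce regret exponentially.

## 1 Introduction

An LLM platform typically offers several models and fine-tunes each on the queries it serves. Response quality then rises with use and eventually saturates (Xia et al., 2024). Choosing among such models is a rising rested bandit problem (Heidari et al., 2016; Metelli et al., 2022), with the complication that the choice belongs to a user who cares only about her own query.

Anonymous (2026) models this problem with a library of parametric saturation curves. That work first gives an algorithm, GAP-UCB, for a platform with direct control. It then gives a mechanism, iGAP-UCB, that collects a capped fee and pays users to follow GAP-UCB. Both regret bounds contain a statistical term $\widetilde O(\sqrt{KT})$ and a structural term $KG(T/K)$, where $G(n)$ bounds the quality lost to incomplete adaptation during a model's first $n$ selections. Direct control is the benchmark, and the mechanism tries to lose little against it.

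Direct control is the right benchmark when users know only the published estimates. However, users may know current qualities from experience outside the platform. Such knowledge does not remove the need for regulation, since perfectly informed myopic users can still cause linear regret (Anonymous, 2026, Proposition 4.1). It does change what a payment can do. An informed user who accepts or declines a compensation reveals whether a difference in quality exceeds a number chosen by the platform.

This information is hard to use because every answer trains the selected model. The quantity being measured moves with each question, so ordinary binary search does not apply. Questions are also costly, because training a model that is later abandoned is wasted. We ask how many selections must be spent on a model before it can be abandoned, and we determine the resulting regret up to constants.

Our contributions are as follows. They assume a known horizon and treat the library, fee cap and noise level as fixed.

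- In Section 3, we prove that with informed users every mechanism has regret $\Omega(KG(\Lambda))$, for an explicit trial length $\Lambda=O(\log T)$. The proof counts the possible sets of times at which a model is selected.
- In Section 4, we construct ChoiceScan, an ex-post budget-balanced and individually rational mechanism with regret $O(KG(\Lambda))$. The statistical term disappears, and $T/K$ in the structural term is replaced by $\Lambda$.
- We also show that regret $O(K\log T/\rho)$ is attainable when each user is informed only with a known probability $\rho$ and otherwise follows the platform's estimates.

Appendix A discusses related work, and Appendices B and C contain all proofs.

## 2 Problem Formulation

We use the reward model and payment constraints of Anonymous (2026). The substantive change is in what users know.

### 2.1 System Model

There are $K\ge2$ models and a known horizon $T\ge K$. Let $N_{i,t}$ count the selections of model $i$ before round $t$. When the user selects $I_t$, the platform observes $I_t$ and the reward $r_{I_t}(N_{I_t,t})$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$. The quality of model $i$ after $n$ adaptations is

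$$r_i(n)=\mu_i+f_i(n)\in[\mu_0,1].$$

The baselines $\mu_i$ and the constant $\mu_0>0$ are known. The curves $f_i$ are unknown members of a known library $\mathcal F$. We write $\ell_i=r_i(\infty)$ and $\ell^*=\max_i\ell_i$.

### 2.2 Parametric Saturation Library

The library consists of one or more of the families $f_{c,a}(n)=c(1-h_a(n))$ given by

$$h_a(n)=e^{-an}\ \text{(exponential)},\quad h_a(n)=(n+1)^{-a}\ \text{(polynomial)},\quad h_a(n)=(an+1)^{-1}\ \text{(hyperbolic)}.$$

Each family has its own parameter box, with $0<c_{\min}<c_{\max}\le1-\mu_0$ and $0<a_{\min}<a_{\max}<\infty$. Define the envelope and the tail-sum growth function by

$$b(n)=\sup_{f\in\mathcal F}\big(f(\infty)-f(n)\big),\qquad G(N)=\sum_{n=0}^{N-1}b(n).$$

We extend $G$ by linear interpolation. It is concave, with $G(0)=0$ and $G(N)\le N$.

Assign the exponent $\infty$ to the exponential family, $1$ to the hyperbolic family and $a_{\min}$ to the polynomial family. Let $\alpha$ be the smallest exponent in the library. The table gives the order of $G$ and defines the *trial length* $\Lambda\ge1$.

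| Regime | Order of $G(N)$, $N\ge1$ | $\Lambda$ |
|---|---|---|
| $\alpha>1$ | $1$ | $1$ |
| $\alpha=1$ | $\log(1+N)$ | $1+\frac{\log T}{K}+\log\log_KT$ |
| $\alpha<1$ | $N^{1-\alpha}$ | $\log_KT$ |

### 2.3 Platform Regret and Informed User Choice

**User Decision Rule.** In round $t$, the platform charges a model-independent fee $p_t\le p$, where $p>0$ is the fee cap. It also posts compensations $x_t(i)\ge0$, possibly on several models. An *informed* myopic user selects

$$I_t\in\arg\max_{i\in[K]}\{r_i(N_{i,t})+x_t(i)\}.$$

She needs no knowledge of future qualities. A mechanism, which may be randomized, is *admissible* if it has two properties:

- **Ex-post budget balance:** the compensation paid so far never exceeds the fees collected so far.
- **Individual rationality:** $r_{I_t}(N_{I_t,t})+x_t(I_t)-p_t\ge0$ in every round.

Our upper bounds allow arbitrary tie-breaking. Our lower bounds let the platform announce the tie-breaking order.

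**Platform Objective.** An oracle with full control does best by selecting one model throughout (Heidari et al., 2016). Regret is

$$R(T)=\max_i\sum_{n=0}^{T-1}r_i(n)-\mathbb E\sum_{t=1}^Tr_{I_t}(N_{I_t,t}).$$

The symbols $C$ and $\kappa$ denote large and small positive constants that may change between uses. These and all implied constants depend only on $\mathcal F,\mu_0,p,\sigma$.

## 3 Limits of Regulation: Lower Bounds

We first record the standard limit of direct control and then turn to informed users.

**Proposition 3.1 (Platform-Controlled Benchmark).** *Every policy that selects models directly and observes only rewards has worst-case regret $\Omega(\sqrt{KT})$.*

This also applies when users act only on published estimates, since the platform can simulate their choices.

### 3.1 Main Ideas

A model that looks slightly better than another may have a higher limit, or it may only adapt faster. To separate these explanations, the platform must determine the speed $a$ precisely, and a few noisy rewards cannot do this.

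The remaining information about a model lies in *when* it is selected. If it is selected fewer than $L$ times in $N$ rounds, there are at most $(eN/L)^L$ possibilities. So either each model is tried many times, or its trials are spread over a long period in which other models are trained. Both options cause regret.

### 3.2 Regret Analysis

**Theorem 3.2 (Lower Bound with Informed Users).** *For every library in Section 2.2 and all $T\ge K\ge2$, every mechanism has worst-case regret $\Omega(KG(\Lambda))$. This holds even if the mechanism observes rewards and posts arbitrary real payments without budget or participation constraints.*

**Remark 3.3.** When $\alpha=1$, the two growing terms of $\Lambda$ have different causes. The term $(\log T)/K$ comes from the cost of training a model that is later abandoned. The term $\log\log_KT$ arises because a rarely selected model must be revisited at a sequence of rapidly growing times. Otherwise a small advantage goes unnoticed for too long.

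## 4 Learning from User Decisions: ChoiceScan

### 4.1 Main Ideas

The mechanism first screens the models, after which all remaining quality gaps are small enough for the current fee to cover. It then *calibrates* one reference model by learning its future increments. Lowering the reference's compensation by these increments holds its utility almost constant.

Against this fixed utility, the other models' compensations are raised through $O(m)$ levels. The reference absorbs all refusals, and one refusal informs the platform about every other model at once. Each acceptance either measures the selected model accurately or shrinks its hypothesis set by a factor of $m$.

Eight consecutive measurements determine a model's future, even when its family is unknown.

**Proposition 4.1 (Joint-Family Extrapolation).** *Let $\gamma=\min\{\alpha,1\}/10$. Suppose the increments $f(k+1)-f(k)$ and $\tilde f(k+1)-\tilde f(k)$ of $f,\tilde f\in\mathcal F$ differ by at most $\eta$ for $k=n,\dots,n+6$. Then, uniformly in $n\ge0$,*

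$$\int_n^\infty|f'(x)-\tilde f'(x)|\,dx\le C\eta^\gamma .$$

Also, $|\partial_cf|\le1$ and $|\partial_af|\le1/a$ in all three families. Hence $\mathcal F$ has an $\eta$-net of size $O(\eta^{-2})$ in the supremum norm.

### 4.2 Mechanism Design

Replace $p$ by $\min\{p,\mu_0\}$ and charge $p$ in every round. Compensations not mentioned below are zero. The *shortfall* of round $t$ is $\ell^*-r_{I_t}(N_{I_t,t})$.

**Screening with length $n_0$.** Start counters $k_i$ at zero. If the balance after the fee is below $1$, wait by offering nothing. Otherwise offer $x(i)=b(k_i)\mathbf 1\{k_i<n_0\}$. If the user then selects a model with $k_i<n_0$, increment $k_i$. If she selects one with $k_i=n_0$, stop. The *survivors* are $\mathcal A=\{i:k_i=n_0\}$.

**Lemma 4.2 (Screening).** *The total shortfall during screening is $O(KG(n_0))$. If screening stops, then with $\beta=2b(n_0-1)$:*

*(i) every survivor has quality in $[\ell^*-\beta,\ell^*]$ from then on;*

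*(ii) every other model has a limit no larger than the current quality of some survivor.*

In particular, offering $2\beta$ on a single survivor forces its selection.

A *phase* takes a reference $j\in\mathcal A$, an integer $m\ge2$ and an accuracy $\epsilon\in(0,1)$. For a sufficiently small constant $\kappa$, set

$$\eta=\min\{\beta/3,\ \kappa\epsilon^{1/\gamma}\},\qquad\zeta=\kappa\eta^{1/\gamma}.$$

The phase consists of a calibration followed by a scan.

**Calibration.** Choose a partner $i\in\mathcal A\setminus\{j\}$. Let $H$ be the set of pairs of curves from a $\zeta/2$-net of $\mathcal F$. Each pair predicts the gaps $r_j(n)-r_i(n')$, and we clip predictions to $[-\beta,\beta]$. Run $Q=\lceil64\log(|H|T^2)\rceil$ blocks. A block that starts at counts $(n,n')$ has four steps.

1. For $u=0,\dots,7$, let $z_u$ be a median of the remaining predictions of $g_u=r_j(n+u)-r_i(n')$.
2. Record a curve in $\mathcal F$ whose increment at $n+u$ is within $4\zeta$ of $z_{u+1}-z_u$ for $u=0,\dots,6$. If there is none, record any curve.
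3. Draw $(u,\xi)$ uniformly from $\{0,\dots,7\}\times\{\pm1\}$. Force $u$ selections of $j$. Then offer $x(i)=2\beta$ and $x(j)=2\beta-z_u-2\zeta\xi$.
4. A *surprise* occurs if $\xi=1$ and $j$ is selected, or if $\xi=-1$ and $i$ is selected. In that case, delete every hypothesis whose prediction $\tilde g_u$ satisfies $\xi(\tilde g_u-z_u)\le0$.

Let $n^\circ$ be the count of $j$ after the last block, and let $r^\circ=r_j(n^\circ)$. For $n\ge n^\circ$, let $D(n)$ be the median of $\tilde f(n)-\tilde f(n^\circ)$ over the recorded curves, clipped to $[0,\beta]$. It estimates $r_j(n)-r^\circ$.

**Scan.** The survivors other than $j$ are *challengers*. Challenger $i$ has its own hypothesis set, initially the product of $\eta/2$-nets for $f_i\in\mathcal F$ and $r^\circ\in[0,1]$. Each hypothesis predicts $y_i(n)=r_i(n)-r^\circ$, clipped to $[-\beta,\beta]$.

In every round, offer $x(j)=2\beta-D(N_{j,t})$, and offer $x(i)=2\beta-\theta_i$ on each unfinished challenger. The challengers set their thresholds $\theta_i$ in parallel by repeating the following *measurement*.

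1. Sort the $V$ remaining predictions of the current value of $y_i$. Call those of ranks $1$ and $\lceil kV/m\rceil$, for $k=1,\dots,m$, the *marks*.
2. List the distinct numbers $z\pm3\eta$, over all marks $z$, in decreasing order. Start $\theta_i$ at the first and advance it whenever $j$ is selected.
3. When $i$ is selected, let $\theta^-$ be its threshold and $\theta^+$ the preceding one. If $[\theta^--2\eta,\theta^++2\eta]$ contains a mark, the measurement *succeeds* and returns that mark. Otherwise, keep only the hypotheses whose prediction lies in this interval.

A challenger finishes after eight consecutive successes, say with values $z_0,\dots,z_7$ at counts $n,\dots,n+7$. Choose $\tilde f\in\mathcal F$ whose increments at $n+u$ are within $8\eta$ of $z_{u+1}-z_u$ for $u=0,\dots,6$. Set $\hat y_i(s)=z_0+\tilde f(s)-\tilde f(n)$. For the reference, set $\hat y_j=D$.

**Proposition 4.3 (One Phase).** *Let $J=1+\log(1/\eta)/\log m$. Conditionally on the past, with probability at least $1-T^{-2}$:*

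*(i) calibration takes $O(\log(T/\eta))$ rounds;*

*(ii) the scan selects each challenger $O(J)$ times and the reference $O(mJ)$ times;*

*(iii) $|\hat y_i(n)-(r_i(n)-r^\circ)|\le\epsilon$ for every survivor $i$ and every $n$ from its count at the end of the phase up to $\infty$.*

**Definition 4.4 (ChoiceScan).** If $\alpha>1$, run screening with $n_0=\infty$. Otherwise, let $n_p$ be the least integer with $8b(n_p)\le p$, and choose parameters as follows.

- If $\alpha<1$, let $n_0=\lceil\Lambda\rceil+n_p$, $S=1$ and $m_1=K$.
- If $\alpha=1$, let $n_0=\lceil\Lambda^2\rceil+n_p$ and $m_s=K^{2^{s-1}}$. Let $S$ be the first index with $m_S\ge\min\{T,2^K\}$.

Set $\epsilon_s=1/(m_{s+1}\Lambda)$ for $s<S$, and $\epsilon_S=1/T$. Run screening and then phases $s=1,\dots,S$ with parameters $(m_s,\epsilon_s)$. The first reference is any survivor. Each later reference maximizes $\hat y_i(\infty)$ from the preceding phase. Finally, force in all remaining rounds the survivor with the largest estimated total over those rounds.

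If there is only one survivor, skip the phases. If a step is undefined, which requires a failed calibration, offer nothing from then on.

### 4.3 Regret Guarantee

**Theorem 4.5 (Regret of ChoiceScan).** *With informed users, for every library in Section 2.2 and all $T\ge K\ge2$, ChoiceScan is admissible, uses no reward observations, and has regret $O(KG(\Lambda))$.*

Together with Theorem 3.2, this gives the minimax rate.

**Corollary 4.6 (Minimax Regret).** *In the model of Section 2, the minimax regret of admissible mechanisms is*

$$\begin{cases}\Theta(K),&\alpha>1,\\[2pt] \Theta\big(K\log\big(2+\tfrac{\log T}{K}+\log\log_KT\big)\big),&\alpha=1,\\[2pt] \Theta\big(K(\log_KT)^{1-\alpha}\big),&\alpha<1.\end{cases}$$

**Remark 4.7.** For a library of exponential and hyperbolic curves, the regret per model is $\Theta(\log\log T)$ when $K=2$. It is $\Theta(\log\log\log T)$ when $K=\lceil\log T\rceil$, and $\Theta(1)$ when $K$ is a fixed power of $T$.

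For $\alpha<1$, the rate $K(\log_KT)^{1-\alpha}$ compares with $\widetilde O(\sqrt{KT})+O(K^\alpha T^{1-\alpha})$ in Anonymous (2026). That bound does not assume informed users, and Proposition 3.1 shows that some such assumption is needed to beat $\sqrt{KT}$.

Logarithmic regret does not require every user to be informed.

**Proposition 4.8 (Partially Informed Population).** *Suppose each user is independently informed with known probability $\rho>0$, and her type is hidden. Other users evaluate models by estimates in $[\mu_0,1]$ published by the platform. There is an admissible mechanism, publishing its fits to past choices, with regret $O(K\log T/\rho)$.*

We do not claim that this last bound is tight.

## 5 Conclusion

We determined the minimax regret of parametric rising bandits with informed myopic users, up to constants and jointly in $K$ and $T$. In this setting, payments both steer users and measure the models. A fixed positive fee and the observed choices achieve the same regret order as unlimited payments together with reward feedback.

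The upper bounds rely on some users responding exactly to current qualities. We have not optimized the dependence on the fee cap or the running time. Tight rates for imprecise users and for partially informed populations remain open.

## References

Anonymous. Regulating human-in-the-loop learning for dynamic LLMs. Submission to ICLR 2027, 2026.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

L. Cella, M. Pontil, and C. Gentile. Best model identification: A rested bandit formulation. In *ICML*, 2021.

I. Dogan, Z.-J. M. Shen, and A. Aswani. Learning to incentivize perfect-knowledge agents with unobserved rewards. arXiv:2304.07407, 2023.

M. Fiandri, A. M. Metelli, and F. Trovò. Rising rested bandits: Lower bounds and efficient algorithms. arXiv:2411.14446, 2024.

P. Frazier, D. Kempe, J. Kleinberg, and R. Kleinberg. Incentivizing exploration. In *EC*, 2014.

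H. Heidari, M. Kearns, and A. Roth. Tight policy regret bounds for improving and decaying bandits. In *IJCAI*, 2016.

R. Kleinberg and T. Leighton. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. In *FOCS*, 2003.

A. Liu, R. Paes Leme, and J. Schneider. Optimal contextual pricing and extensions. In *SODA*, 2021. arXiv:2003.01703.

A. M. Metelli, F. Trovò, M. Pirola, and M. Restelli. Stochastic rising bandits. In *ICML*, 2022.

A. Scheid, D. Tiapkin, E. Boursier, A. Capitaine, E. M. El Mhamdi, E. Moulines, M. I. Jordan, and A. Durmus. Incentivized learning in principal-agent bandit games. In *ICML*, 2024.

S. Wang and L. Huang. Multi-armed bandits with compensation. In *NeurIPS*, 2018.

Y. Xia, F. Kong, T. Yu, L. Guo, R. A. Rossi, S. Kim, and S. Li. Which LLM to play? Convergence-aware online model selection with time-increasing bandits. In *The Web Conference*, 2024.

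## A Related Work

**Rising bandits.** Heidari et al. (2016) study deterministic improving arms, and Metelli et al. (2022) study stochastic ones. Fiandri et al. (2024) prove lower bounds for concave curves. Cella et al. (2021) study identification for power-law curves with a known exponent. These works learn from rewards, so their lower bounds do not cover informative choices. The library, the function $G$ and the fee-financed payments come from Anonymous (2026).

**Incentives.** Frazier et al. (2014) and Wang & Huang (2018) pay users who share the platform's information. Informed best-responding agents appear in Dogan et al. (2023) and Scheid et al. (2024). The latter learn incentives by binary search, using $\lceil\log_2T\rceil$ rounds per arm. Preferences there do not change with use, and the principal has separate rewards that must be learned statistically.

**Pricing and contextual search.** Three of our ingredients come from this literature.

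- Repeated squaring of the search resolution, and lower bounds over doubly exponential scales, follow Kleinberg & Leighton (2003).
- The randomly perturbed median of a net, used in calibration, is from Liu et al. (2021, Algorithm 3).
- Unbalanced cuts, for settings where one answer costs more than the other, appear in both works.

For prediction loss, Liu et al. obtain bounds independent of $T$. Theorem 3.2 rules out such bounds for our regret when $\alpha\le1$, because here each answer also trains a model.

## B Proofs for Section 3

Let $T_i$ be the final count of model $i$, and define

$$\bar r_i=\frac1T\sum_{n<T}r_i(n),\qquad \Delta_i=\max_j\bar r_j-\bar r_i,$$

$$G_i(N)=\sum_{n<N}(\ell_i-r_i(n)),\qquad\psi_i(N)=G_i(N)-\frac NTG_i(T).$$

The function $\psi_i$ is concave and vanishes at $0$ and $T$, so it is nonnegative between them. Since $\sum_{n<N}r_i(n)=N\bar r_i-\psi_i(N)$, the regret of a run equals

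$$\sum_i\big(T_i\Delta_i+\psi_i(T_i)\big).\tag{1}$$

Throughout this appendix, all baselines equal $\mu_0$ and all curves come from one family with exponent $\alpha$. Write $c_0=c_{\min}$ and $a_0=a_{\min}$ for that family.

### B.1 Two Elementary Bounds

Start from the instance in which every model has parameters $(c_0,a_0)$. Raising $c_i$ by $\Delta$ gives $\Delta_j\ge\Delta(1-h_{a_0}(1))/2$ for all $j\ne i$.

**Proof of Proposition 3.1.** We follow the standard argument of Auer et al. (2002). In the starting instance, some $i$ has $\mathbb ET_i\le T/K$. Raise $c_i$ by $\kappa\sqrt{K/T}$. The divergence between the laws of the two histories is at most $\kappa^2/(2\sigma^2)$. For small $\kappa$, Pinsker's inequality gives $\mathbb ET_i\le3T/4$ in the new instance. Now apply (1). ∎

**An $\Omega(K)$ bound with informed users.** In the starting instance, some $i$ is unselected during the first $\lfloor K/2\rfloor$ rounds with probability at least $1/2$. Raising $c_i$ to $c_{\max}$ leaves this probability unchanged, because $r_i(0)=\mu_0$ in both instances. By (1), the regret is $\Omega(K)$.

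This proves Theorem 3.2 whenever $\Lambda$ is bounded by a constant. We therefore assume that $\alpha\le1$ and that $\Lambda$ is sufficiently large. Then $T$ is also large, since $\Lambda=O(\log T)$.

### B.2 Hiding a Better Model

Fix a mechanism with worst-case regret $R$. Let $w,\Delta\in(0,1]$ be small enough for the following parameters to lie in the box.

- Under $\mathbb P_0$, every model has $c_i=c_0$, and the speeds $a_i$ are independent and uniform on $[a_0,a_0+w]$.
- Under $\mathbb P_{i,\Delta}$, the only change is that $c_i=c_0+\Delta$.

The expected regret under either prior is at most $R$. Under $\mathbb P_{i,\Delta}$, we have $\bar r_i-\bar r_j\ge\Delta-G(T)/T$. Hence, for large $T$,

$$\Delta\ge T^{-\alpha/2}\quad\Longrightarrow\quad\Delta_j\ge\Delta/2\ \text{ for all }j\ne i.\tag{2}$$

**Lemma B.1 (Counting Selection Times).** *Let $N\le T$, and let $\mathcal P$ be a collection of subsets of $[N]$, each of size less than $L$. Let $E$ be the event that the set of rounds in $[N]$ at which $i$ is selected belongs to $\mathcal P$. Then*

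$$\mathbb P_{i,\Delta}(E)\ge\mathbb P_0(E)-C\sqrt L\,(w+\Delta)-C|\mathcal P|L^2\Delta/w .$$

*Proof.* Draw each model's sequence of observed rewards in advance. Among the rewards of model $i$, only the first $L$ can affect whether $E$ occurs. Replace their means by those of the curve $(c_0,a_0)$, without changing the qualities that users see. Each mean moves by $O(w+\Delta)$. By Pinsker's inequality, applied conditionally on the speeds, this changes the probability of $E$ under either prior by $O(\sqrt L(w+\Delta))$.

After the replacement, the relevant rewards, the other speeds and the mechanism's random seed are independent of $a_i$. They also have the same law under both priors. Fix all of them.

For $P\in\mathcal P$, consider the run in which $i$ is selected exactly in the rounds of $P$, and the user otherwise takes her best model other than $i$. This run does not depend on $r_i$. The actual run agrees with it through round $N$ if and only if $r_i$ satisfies one inequality per round. Each inequality, strict or weak, compares a value $r_i(n)$ with $n<L$ to a fixed number. Thus, if two curves produce $P$, so does every curve lying between them on $\{0,\dots,L-1\}$.

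Since $f_{c_0,a}(n)$ is nondecreasing in $a$, the speeds in $[a_0,a_0+w]$ that produce $P$ with $c_i=c_0$ form an interval $U_P$.

For $1\le n<L$, the derivative $\partial_af_{c_0,a}(n)$ equals $c_0(n+1)^{-a}\log(n+1)$ in the polynomial case, where $a\le2$. It equals $c_0n/(an+1)^2$ in the hyperbolic case. Both are at least $1/(C_1L^2)$ for a constant $C_1$. Put $\delta=C_1L^2\Delta$. All curves vanish at $0$, so whenever $a$ and $a+\delta$ lie in $U_P$,

$$f_{c_0,a}(n)\le f_{c_0+\Delta,a}(n)\le f_{c_0,a+\delta}(n)\qquad(0\le n<L).$$

The parameters $(c_0+\Delta,a)$ then also produce $P$. This covers all of $U_P$ except a set of length at most $\delta$. Summing over $P$ loses probability at most $|\mathcal P|\delta/w$. ∎

**Lemma B.2 (Cost of Abandonment).** *Let $T$ be large, $1\le N\le\sqrt T$ and $w\log N\le1$. Under either prior, every model satisfies $\psi_i(n)\ge\kappa G(\min\{n,N\})$ for all integers $0\le n\le T/2$.*

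*Proof.* For $n<N$, we have $\ell_i-r_i(n)\ge\kappa(n+1)^{-\alpha}$. In the polynomial case this uses $N^{-w}\ge1/e$. Since $b(n)\le C(n+1)^{-\alpha}$, there is a constant $\kappa_1>0$ with $G_i(n)\ge\kappa_1G(n)$ for $n\le N$. For large $T$ and $1\le n\le N$,

$$\frac{G_i(T)}T\le\frac{G(T)}T\le\frac{\kappa_1}2\,\frac{G(\sqrt T)}{\sqrt T}\le\frac{\kappa_1}2\,\frac{G(n)}n .$$

So $\psi_i(n)\ge\kappa_1G(n)/2$ in this range. For $N\le n\le T/2$, concavity and $\psi_i(T)=0$ give $\psi_i(n)\ge\psi_i(N)/2$. ∎

Suppose every model has $\mathbb P_0(T_i\ge L)\ge3/4$. At most one model has $T_i>T/2$, so the expected number with $L\le T_i\le T/2$ is at least $3K/4-1\ge K/4$. By (1) and Lemma B.2, whenever $1\le L\le\sqrt T$ and $w\log L\le1$,

$$R\ge\kappa KG(L)\qquad\text{or}\qquad\mathbb P_0(T_i<L)\ge1/4\ \text{ for some }i.\tag{3}$$

### B.3 Proof of Theorem 3.2

**Step 1: many trials or a long wait.** We claim that for integers $L\ge1$ and $N\ge2L$,

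$$(eN/L)^L\le T^{\alpha/8}\quad\Longrightarrow\quad R\ge\kappa\min\{KG(L),\,G(N)\}.\tag{4}$$

The hypothesis implies $L\le\log T$ and $N\le T^{\alpha/8}$. Take $w=T^{-\alpha/8}$ and $\Delta=T^{-\alpha/2}$. By (3), we may assume that $\mathbb P_0(T_i<L)\ge1/4$ for some $i$.

Apply Lemma B.1 to all subsets of $[N]$ of size less than $L$. There are at most $T^{\alpha/8}$ of them, so both error terms tend to zero as $T$ grows. Hence $\mathbb P_{i,\Delta}(E)\ge1/8$.

On $E$, the models other than $i$ receive at least $N/2$ selections in total. If one of them has $T_j>T/2$, then (1) and (2) give regret at least $T\Delta/4\ge\sqrt T/4\ge G(N)/4$. Otherwise, Lemma B.2 and subadditivity of $G$ give regret at least

$$\kappa\sum_{j\ne i}G(\min\{T_j,N\})\ge\kappa G(N/2)\ge\kappa G(N)/2 .$$

This proves (4).

**Step 2: the case $\alpha<1$.** Take $L=\lfloor\kappa\log_KT\rfloor$ and $N=L\lceil K^{1/(1-\alpha)}\rceil$. Then $(eN/L)^L\le K^{CL}$, so (4) applies for small $\kappa$. Both $KG(L)$ and $G(N)$ have order $K\Lambda^{1-\alpha}$.

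**Step 3: the case $\alpha=1$ with $(\log T)/K\ge\log\log_KT$.** Take $L=\lfloor\frac14\sqrt{(\log T)/K}\rfloor$ and $N=2^{KL}$. Then $(eN/L)^L\le e^{2KL^2}\le T^{1/8}$, and $G(N)\ge\kappa KL\ge\kappa KG(L)$. Since $L$ has order $\sqrt\Lambda$, (4) gives $R\ge\kappa K\log\Lambda$.

**Step 4: the case $\alpha=1$ with $(\log T)/K<\log\log_KT$.** Take $L=\lfloor\sqrt{\log\log_KT}\rfloor$, again of order $\sqrt\Lambda$, and $w=1/L$. Define $t_0=K$ and $t_{k+1}=t_k^{3L}$. For large $L$, we have $(3L)^{2L}\le\frac12\log_KT$, and so $t_{2L}\le\sqrt T$.

By (3), we may assume that $\mathbb P_0(T_i<L)\ge1/4$ for some $i$. On that event, at least half of the windows $(t_k,t_{k+1}]$, $0\le k<2L$, contain no selection of $i$. So for some $k$, the following event $E$ has $\mathbb P_0(E)\ge1/8$: model $i$ is selected fewer than $L$ times up to round $t_k$, and never in $(t_k,t_{k+1}]$.

Apply Lemma B.1 with $N=t_{k+1}$, $|\mathcal P|\le t_k^L$ and $\Delta=t_k^{-2L}$. The error is $O(L^{-1/2}+L^32^{-L})$, so $\mathbb P_{i,\Delta}(E)\ge1/16$.

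Since $\Delta\ge1/t_{k+1}\ge T^{-1/2}$, (2) applies. On $E$, the regret is therefore at least

$$(t_{k+1}-t_k)\frac\Delta2\ \ge\ \frac{t_k^L}4\ \ge\ \frac{K^L}4\ \ge\ \frac{KG(L)}4 .$$

Thus $R\ge\kappa K\log\Lambda$ in this case too. ∎

## C Proofs for Section 4

We analyze each procedure as if it could continue beyond round $T$. Stopping early only reduces its total shortfall.

### C.1 Proof of Proposition 4.1

In the three families, $(\log f')'=-1/\lambda$, where $\lambda(x)$ equals $1/a$, $(x+1)/(a+1)$ and $(x+1/a)/2$ respectively. Thus $\lambda$ is always affine, and $1/C\le\lambda(x)\le C(x+1)$. Let $\tilde\lambda$ be the corresponding function for $\tilde f$.

We may assume $0<\eta\le1$. Put $X=\eta^{-1/10}$. The part of the integral beyond $X$ is at most $2b(X)\le C\eta^\gamma$. It therefore suffices to show, for $n<X$, that

$$\int_n^X|f'-\tilde f'|\le CX^4\sqrt\eta=C\eta^{1/10}.$$

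Suppose first that one of the fourteen increments is at most $\sqrt\eta$. Then both increments at that index are at most $2\sqrt\eta$. The logarithmic derivatives of $f'$ and $\tilde f'$ are bounded, so $f'(n),\tilde f'(n)\le C\sqrt\eta$. Both derivatives decrease, so the integral is at most $CX\sqrt\eta$.

Otherwise, the logarithms of corresponding increments differ by at most $\sqrt\eta$. Let $\phi=\log(f'/\tilde f')$. By Cauchy's mean value theorem, $|\phi|\le\sqrt\eta$ at some point of $(k,k+1)$ for each $k=n,n+2,n+4,n+6$. Hence $|\phi'|\le2\sqrt\eta$ at a point of $(n,n+3)$ and at a point of $(n+4,n+7)$.

Now $\phi'=(\lambda-\tilde\lambda)/(\lambda\tilde\lambda)$. So the affine function $\lambda-\tilde\lambda$ is $O(X^2\sqrt\eta)$ at two points of $[0,X+7]$ that are at least $1$ apart. It is therefore $O(X^3\sqrt\eta)$ on that whole interval. This gives $|\phi'|\le CX^3\sqrt\eta$ and then $|\phi|\le CX^4\sqrt\eta$ on the interval. Finally, $|f'-\tilde f'|\le|\phi|(f'+\tilde f')$ and $\int_0^\infty(f'+\tilde f')\le2$. ∎

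### C.2 Proof of Lemma 4.2

Screening pays at most $KG(n_0)$ in total. A waiting round $t$ therefore satisfies $pt<KG(n_0)+1$. So the waiting rounds have total shortfall $O(KG(n_0))$.

Consider any other round. Since $N_{i,t}\ge k_i$, the utility $r_i(N_{i,t})+x(i)$ is at least $\ell_i$ if $k_i<n_0$, and at least $\ell_i-b(n_0)$ otherwise. The selected model $I$ thus has utility at least $\ell^*-b(n_0)$, and the shortfall is at most $2b(k_I)$. These shortfalls sum to at most $2KG(n_0)+1$.

Applying the same bound to a survivor's last paid selection gives (i). In the stopping round, the selected survivor has no compensation, and yet its utility is at least that of every $i\notin\mathcal A$. The latter is at least $\ell_i$, which gives (ii). ∎

### C.3 Proof of Proposition 4.3

**Calibration.** We have $|H|=O(\zeta^{-4})$, and each block takes at most eight rounds. This proves (i).

True gaps between survivors lie in $[-\beta,\beta]$, so clipping does not increase prediction errors. Some *good* hypothesis therefore predicts every relevant gap to within $\zeta$.

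In step 3, the partner has utility above $\ell^*$, so only $i$ or $j$ can be selected. The user takes $j$ if $g_u>z_u+2\zeta\xi$, and takes $i$ under the reverse strict inequality. A surprise implies $\xi(g_u-z_u)\ge2\zeta$, so it never deletes the good hypothesis. It does delete at least half of the remaining hypotheses. There are thus at most $\log_2|H|$ surprises.

Call a block *accurate* if $|g_u-z_u|\le2\zeta$ for all eight values of $u$. Accuracy is determined before the block's random draw, and an inaccurate block produces a surprise with probability at least $1/16$. Let $X_q$ and $Y_q$ count the inaccurate blocks and the surprises among the first $q$ blocks. Then $(32/31)^{X_q}2^{-Y_q}$ is a supermartingale. Since $2^{Y_Q}\le|H|$, Markov's inequality gives

$$\mathbb P(X_Q\ge Q/2)\le|H|(31/32)^{Q/2}\le T^{-2}.\tag{5}$$

In an accurate block, $f_j$ meets the condition in step 2. The recorded curve then has seven increments within $8\zeta$ of those of $f_j$. By Proposition 4.1, it predicts $r_j(n)-r^\circ$ to within $C(8\zeta)^\gamma\le\eta$ for all $n\ge n^\circ$. When a strict majority of blocks is accurate, the median $D$ has the same accuracy. Assume this from now on.

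**Scan.** The reference has utility within $\eta$ of $r^\circ+2\beta$. This utility exceeds $\ell^*$, so finished challengers and non-survivors are never selected. For the current value $y_i$ of any unfinished challenger,

$$i\text{ is selected}\ \Rightarrow\ y_i\ge\theta_i-\eta,\qquad j\text{ is selected}\ \Rightarrow\ y_i\le\theta_i+\eta.\tag{6}$$

The value $y_i$ does not change during a measurement. Initially, some good hypothesis predicts all future values of $y_i$ to within $\eta$. We show by induction that it is retained.

The smallest and largest predictions are marks. Hence the first threshold is at least $y_i+2\eta$, and the last is at most $y_i-2\eta$. By (6), $i$ is not selected at the first threshold, and $j$ is not selected at the last. So $\theta^-$ and $\theta^+$ exist, and

$$\theta^--\eta\le y_i\le\theta^++\eta.$$

The good prediction lies in $W=[\theta^--2\eta,\theta^++2\eta]$ and is retained. There are two cases.

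- If $W$ contains a mark $z$, then $z+3\eta>\theta^-$ and $z-3\eta<\theta^+$. The thresholds $\theta^\pm$ are consecutive, so $\theta^+\le z+3\eta$ and $\theta^-\ge z-3\eta$. Thus $|y_i-z|\le4\eta$.
- If $W$ contains no mark, it contains at most $V/m$ predictions. The hypothesis set shrinks by a factor of at least $m$.

Each challenger starts with $O(\eta^{-3})$ hypotheses, so it has $O(J)$ unsuccessful measurements. It therefore obtains eight consecutive successes within $O(J)$ measurements. Every selection of $j$ advances the threshold of the challenger that finishes last, and each measurement has at most $2m+2$ thresholds. This proves (ii).

After eight successes, $f_i$ meets the fitting condition. The chosen curve then has seven increments within $16\eta$ of those of $f_i$. By Proposition 4.1, the error of $\hat y_i$ is at most $4\eta+C(16\eta)^\gamma\le\epsilon$. The error of $\hat y_j=D$ is at most $\eta\le\epsilon$. This proves (iii). ∎

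### C.4 Proof of Theorem 4.5

**Admissibility.** Screening offers at most $1$, and only when the balance is at least $1$. Because of clipping, all later offers lie in $[0,4\beta]$, even after a failed calibration. The choice of $n_p$ gives $4\beta\le p$, so the current fee covers them. Net utility is always at least $\mu_0-p\ge0$.

**Regret decomposition.** The oracle earns at most $T\ell^*$. If the final commitment is never reached, regret is at most the total shortfall. For $\alpha>1$, Lemma 4.2 therefore gives regret $O(KG(\infty))=O(K)$.

Now let $\alpha\le1$. We have $S\le1+\lceil\log_2K\rceil\le K\le T$, so failed phases contribute at most $1$ to the expected regret. Assume that no phase fails.

Suppose commitment begins after round $\tau<T$. Let $v_i$ be the average quality of survivor $i$ over its next $T-\tau$ selections. Every model $i$ satisfies

$$\sum_{n<T}r_i(n)\le\tau\ell^*+\sum_{n<T-\tau}r_i(n)\le\tau\ell^*+(T-\tau)\max_{j\in\mathcal A}v_j.\tag{7}$$

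The second inequality follows from monotonicity for survivors, and from Lemma 4.2(ii) for the other models. The committed model has value within $2\epsilon_S=2/T$ of the maximum. So regret is at most $2$ plus the shortfall before commitment.

**Phase lengths.** Since $\alpha\le1$, we have $b(n)\ge\kappa/(n+1)$, so $\log(1/\beta)=O(\log(2\Lambda))$. In phase $s$, therefore,

$$\log(1/\eta)=O\big(\log(1/\epsilon_s)+\log(2\Lambda)\big)=O(\log T).$$

For $s<S$, we have $\epsilon_s=1/(m_s^2\Lambda)$, which gives $J=O(\Lambda)$. For $s=S$, the definition of $m_S$ gives $\log T/\log m_S=O(\Lambda)$, so again $J=O(\Lambda)$.

In both regimes, $\log T\le K\Lambda$. Also $S\Lambda=O(n_0)$, because $S=1$ when $\alpha<1$ and $S\le2+\log_2\log_KT=O(\Lambda)$ when $\alpha=1$.

**Shortfall.** Consider all calibration rounds, all challenger selections, and the reference selections in the first scan. Their number is

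$$O(S\log T+SK\Lambda+m_1\Lambda)=O(Kn_0).$$

Each has shortfall at most $\beta$, and $n_0\beta\le2G(n_0)$. Together with screening, these rounds cost $O(KG(n_0))=O(KG(\Lambda))$. This completes the case $\alpha<1$.

For $\alpha=1$, the reference selections in scans $s\ge2$ remain. By Lemma 4.2(ii), some survivor has limit $\ell^*$. The reference in phase $s$ thus satisfies $\ell^*-\ell_j\le2\epsilon_{s-1}=2/(m_s\Lambda)$. Its $M_s=O(m_s\Lambda)$ selections have total shortfall at most

$$M_s(\ell^*-\ell_j)+G(M_s)=O\big(\log m_s+\log(2\Lambda)\big).$$

Finally, $m_S\le4^K$, so $\sum_s\log m_s\le2\log m_S=O(K)$. Since $S\le K$, the sum over phases is $O(K\log(2\Lambda))=O(KG(\Lambda))$. ∎

### C.5 Proof of Proposition 4.8

Skip screening, treat all models as survivors, and take $\beta=1$. Set $\epsilon=\min\{1/T,p/10\}$ and $\eta=\epsilon/5$. A calibration block pays at most $32$, so precede each block by $\lceil32/p\rceil$ waiting rounds. Offering $2$ on one model forces its selection by either type of user.

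Clip hypothesized qualities to $[\mu_0,1]$, and choose each median to be one of the predictions. In the test round of a block, publish for the two models involved the qualities given by a hypothesis whose predicted gap is $z_u$. The other published values do not matter.

An uninformed user then never causes a surprise, and an inaccurate block causes one with probability at least $\rho/16$. Use $\lceil Q/\rho\rceil$ blocks and replace $31/32$ by $1-\rho/32$ in (5). The calibration guarantee is unchanged.

Calibrate every model $j$ in this way, obtaining $D_j$ relative to an unknown level $r_j^\circ$. Then run the blocks once more for each $j\ne1$, with partner $1$. In an accurate block starting at $(n,n')$, the number $z_0-D_j(n)+D_1(n')$ is within $4\eta$ of $r_j^\circ-r_1^\circ$. Take the median over blocks and add $D_j$. With probability at least $1-2K/T^2$, this estimates every future value of $r_j-r_1^\circ$ to within $\epsilon$.

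Next, wait until the balance reaches the constant $\sum_n(b(n)-p/2)^+$. The time used so far is $\tau=O(K\log T/\rho)$. If $\tau\ge T$, the claimed bound is immediate. Otherwise, let $i$ maximize the estimated total over the remaining rounds. Publish the estimated curves with a common offset, clipped to $[\mu_0,1]$, and offer $b(N_{i,t})+5\epsilon$ on $i$. The reserve and the fees cover these payments on every run.

When the estimates are accurate, every other model has current quality at most

$$v_i+2\epsilon\le r_i(N_{i,t})+b(N_{i,t})+2\epsilon.$$

Its published advantage over $i$ is then at most $b(N_{i,t})+4\epsilon$. Both types of user therefore select $i$. By (7), the regret is at most $\tau+2$ in this case. The failure event adds at most $2$ to the expected regret. ∎
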